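# How Long Can the Learning Plateaus of In-context Learning Last?

Claude

*Autonomous unpublished manuscript*

## Abstract

Transformers trained on sequences with randomly permuted labels stay at chance for a long time before in-context learning appears. Fu et al. (2024) found that this plateau grows with the entropy of the label map and shrinks when the representation of single examples, the "weights component", improves. We determine its worst-case length. Suppose that there are $E$ hidden factors with $q$ values each, that a sequence holds $L$ examples, that supervised learning needs gradients of precision $\tau$, and that the weights component separates the classes by $\gamma\le L^{-1/2}$. The plateau is then governed by

$$T^*=\frac1{L\tau^2}\Big(\frac1{L\gamma^2}\Big)^{qE-1}.$$

On every task, about $T^*$ randomly relabeled sequences can replace each supervised gradient query. On some tasks, no efficient training procedure leaves chance with $o(T^*)$ sequences, whatever its architecture or optimizer. This lower bound is unconditional for memory-bounded training. It holds for all polynomial-size training if learning parity with noise is hard. We also prove that, for random pools of label maps, the worst-case plateau is exponential in the entropy. Finally, fixed-label data can shorten a plateau by a superpolynomial factor, which no polynomial scaling of the model can do.

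## 1 Introduction

This paper is about the cost of acquiring in-context learning. A common way to force a model to use its context is to permute the label names afresh in every training sequence. Fu et al. (2024) showed experimentally that this produces a long plateau. They shortened it with a fixed-label warm-up, with mixed data, and with an extra loss on factor values. Their theory is a weight construction and does not address training time. This leaves the main question open: *is the plateau a defect of the model and optimizer, or a cost that every learner must pay, and how large can it be?*

**The role of the weights component** &nbsp; To pool evidence across sequences, a learner must work out which label in one sequence corresponds to which label in another. A representation that separates the classes by $\gamma$ does this within one sequence once $L\gamma^2$ is large. Below that level, the correspondence may be visible only in statistics of order $qE$.

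**Key result** &nbsp; Random relabeling multiplies the cost of learning by about $(L\gamma^2)^{-(qE-1)}$ at most, and this factor is attained. With short contexts and no useful representation, a supervised cost $N=\tau^{-2}$ becomes $N^{qE}$.

**Contributions** &nbsp; **a)** We prove this law, with an upper bound for all tasks and a lower bound for all efficient learners (Theorems 4.1 and 4.2). **b)** We prove that a random pool of label maps with entropy $H$ costs a factor $\exp(H)$ in the worst case (Theorem 4.4). **c)** We show that SGD on a small attention model breaks the plateau once fixed-label data are present. We also quantify why supervising factor values helps more than supervising the hidden factor (Section 5).

## 2 Related works

**Plateaus and global labels** &nbsp; Abrupt transitions were documented by Olsson et al. (2022) and by Kirsch et al. (2022), who also shortened plateaus by biasing the label permutation. Theoretical accounts, such as Kwon et al. (2026), follow the dynamics of particular models. In few-shot learning, Wang et al. (2021) explain the value of globally consistent labels through a loss bound, and infer such labels by clustering. We know of no earlier tight bound on the computational cost of losing them.

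**Estimation up to symmetry** &nbsp; The use of invariant moments and rotated Fourier modes comes from multi-reference alignment (Abbe et al., 2018; Bandeira et al., 2020). Hundrieser et al. (2025) give global and separation-dependent rates for estimating equally weighted atoms, and Lemma A.1 is a moment comparison of their kind. Those works estimate one fixed parameter. Here an adaptive learner must be served under one consistent naming, and the lower bound concerns prediction on a statistically easy task.

**Computational separations** &nbsp; Yi et al. (2016) show that weaker supervision can cost computation. Abbe et al. (2023) separate curriculum training from standard noisy SGD. Leaking the key of a hard problem through a weak signal goes back to Decatur et al. (1999) and Servedio (2000). Our reduction uses the key-dependent encryption trick of Applebaum et al. (2009). Our network pairs a linear path with a parity module, as in Malach et al. (2021).

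## 3 Task Design

### 3.1 Data generation

**Definition 3.1.** A *task* consists of $n$ datasets. Each is a joint law of an input $x$ and factor values $v^{(0)},\dots,v^{(E-1)}$, where each value is uniform on $\mathbb Z_q$ and $q\ge2$. Let $P$ be a law on permutations of $\mathbb Z_q$. To draw a sequence from $D_P$, choose independently a uniform dataset $j$, a uniform hidden factor $e$ and a map $m\sim P$. Then draw $L$ independent examples from dataset $j$, and reveal $j$ and the pairs $(x_i,y_i)$ with $y_i=m(v_i^{(e)})$.

For $n=1$ this is the model of Fu et al., with equally many values per factor. We write $D_{\rm fix}$ when $m$ is the identity and $D_{\rm rnd}$ when $m$ is uniform. *Accuracy* is the probability of predicting $y_L$ from the rest of a fresh $D_{\rm rnd}$ sequence.

**Notations** &nbsp; A *class* is a pair $(e,v)$, so there are $K=qE$ classes. For a function $\phi$ with values in $[-1,1]^r$, the *table* $A_j(\phi)$ is the $K\times r$ matrix with rows $\mathbb E_j[\phi(x)\mid v^{(e)}=v]$. The norm $\|\cdot\|$ is the largest absolute entry. A *renaming* permutes the factors and, separately, the values of each factor. Renamings form a group $\Gamma$ acting on rows. We set $d(A,A')=\min_{g\in\Gamma}\|gA-A'\|$. The notation $\tilde O$ hides powers of $\log n$.

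### 3.2 Evaluation framework

**Definition 3.2.** A representation $\psi$ with values in $[-1,1]^r$, $r\le K^2$, has *separation* $\gamma$ if, for every $j$, any two rows of $A_j(\psi)$ are at distance at least $\gamma$.

This is our measure of the weights component. It says that a randomized linear probe tells any two classes apart with advantage $\gamma/4$.

**Definition 3.3.** A *$(Q,\tau)$-learner* deterministically and adaptively asks $Q$ queries $(j,\phi)$, with $\phi$ valued in $[-1,1]$. Its answers are *valid* if there are $g_1,\dots,g_n\in\Gamma$ such that every answer is within $\tau$ of $g_jA_j(\phi)$. Its accuracy guarantee must hold for all valid answers.

This is supervised statistical query learning (Kearns, 1998) with arbitrary but consistent class names. It includes gradient descent on the factor-value loss, for any encoder with zero-initialized linear heads, whenever per-example gradient coordinates are bounded by 1 and errors of size $\tau$ are tolerated. Indeed, each gradient coordinate is an average of table entries, and a renaming only permutes the heads and their rows. With factor values supplied, a query costs about $\tau^{-2}$ examples, or $1/(L\tau^2)$ sequences, from its dataset.

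**Definition 3.4.** A training procedure, together with the model it outputs, is *efficient* if it is of one of two kinds.

* *Memory-bounded.* It makes one pass over at most $2^{\sqrt n}$ sequences and uses at most $n^2/50$ bits, counting the current sequence. Its computation is unlimited.
* *Polynomial-size.* It is a randomized circuit of size polynomial in $n$. It may use any number of epochs.

Lower bounds for the first kind are unconditional. Lower bounds for the second kind use the standard **LPN assumption**: for uniform $s\in\mathbb F_2^n$, polynomial-size circuits cannot distinguish independent samples $(a,\langle a,s\rangle+\xi)$ from uniform bits, where $a$ is uniform and $\xi\sim{\rm Bernoulli}(1/8)$.

### 3.3 The polygon task

The hard task has a key $s\in\mathbb F_2^n$ and parameters $0<\epsilon\le1/(4E)$ and $0<\Delta\le\pi$. Put $\sigma_j=(-1)^{s_j}$ and $\omega=\exp(2\pi\mathrm i/K)$. In dataset $j$ the factor values are independent. Given them, the input has two independent parts.

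* A weak *cue* $z\in\{\pm1\pm\mathrm i\}$ is drawn with probability
$$\frac14\Big(1+\epsilon\sum_e{\rm Re}\big[\bar z\,\omega^{Ev^{(e)}+e}\exp(\mathrm i\sigma_j\Delta/2)\big]\Big).$$
* For every class $(e,v)$ there are $\lceil\sqrt n\rceil$ independent *patches* $(a,\langle a,s\rangle+b+\xi)$. Here $b=\mathbf 1[v^{(e)}=v]$, and $a,\xi$ are as in the LPN assumption.

The patches reveal all factor values to anyone who knows $s$. Since $\sum_v\omega^{Ev}=0$, the class means of the cue are

$$\mathbb E_j[z\mid v^{(e)}=v]=\epsilon\,\omega^{Ev+e}\exp(\mathrm i\sigma_j\Delta/2).\tag{1}$$

They form a regular $K$-gon whose rotation encodes $s_j$.

For this task we always let $n\to\infty$ with $E$ fixed and with $q!$, $L$, $1/\epsilon$ and $1/\Delta$ polynomially bounded. Lower bounds are averaged over a uniform key.

## 4 Plateau length and the weights component

In Sections 4.1 and 4.2, $q$ is fixed and the constants $c,C>0$ depend only on $q$ and $E$. Recall that $T^*=(L\tau^2)^{-1}(L\gamma^2)^{-(K-1)}$.

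### 4.1 A good weights component shortens every plateau

**Theorem 4.1.** Let $L\ge K$ and $0<\tau\le\gamma\le L^{-1/2}$. Take any task and any $P$, and suppose a representation with separation $\gamma$ is given. None is needed if $\gamma=\tau$. Then any $(Q,\tau)$-learner can be given valid answers, with probability $1-\zeta$, from

$$C\,nQ\,T^*\log^K(2/\tau)\log(2Q/\zeta)$$

sequences of $D_P$. The running time is polynomial in $n$, $Q$, $1/\tau$, $\log(1/\zeta)$ and the cost of evaluating the queries and the representation.

### 4.2 The plateau cannot be avoided

**Theorem 4.2.** Let $L\ge K$ and $\tau\le\gamma\le cL^{-1/2}$, with $1/\tau$ polynomially bounded in $n$. The polygon task with $\epsilon=2K\gamma$ and $\Delta=\pi\tau/(K\gamma)$ has the following properties.

1. The cue is a representation with separation $\gamma$.
2. A polynomial-time $(2n,\tau)$-learner attains accuracy $1-2q\exp(-cL)-o(1)$.
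3. Every efficient procedure trained on $T\ge1$ sequences of $D_{\rm rnd}$ has accuracy at most
$$\frac1q+2K\gamma+C\sqrt{T/T^*}+o(1).$$

When $L\to\infty$, the shortest possible plateau on this task therefore lies between $cT^*$ and $\tilde O(n^2)T^*$. Since $L$, $1/\gamma$ and $1/\tau$ may be arbitrarily large powers of $n$, the exponents in $T^*$ are exact.

Fu et al. observed that the weights component fails to improve during long plateaus. On this task such stagnation is forced, up to a fixed polynomial factor.

**Corollary 4.3.** Assume LPN. In Theorem 4.2, let $L\to\infty$ and $n^2\gamma\le L^{-1/2}$. A polynomial-size procedure that has seen $o(T^*)$ sequences outputs a representation with separation $n^2\gamma$ only with probability $o(1)$.

### 4.3 Plateaus for label maps of different entropy

**Theorem 4.4.** Fix $b>0$. Let $E=1$, let $q$ be the least integer with $q!\ge n^{3b}$, and let $L=q^5$. For $q^8\le M\le n^b$, let $P$ be uniform on $M$ independent random permutations, known to the learner. With probability $1-o(1)$ over this pool, $P$ has entropy $H=\log M$ and the following hold.

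1. On every task, any $(Q,\tau)$-learner with polynomial $Q$ can be given valid answers, with probability $1-o(1)$, from $\tilde O(nQ\tau^{-2})\exp(H)$ sequences of $D_P$.
2. On the polygon task with $\epsilon=q^{-3}$ and $\Delta=\pi/q$, every efficient procedure has accuracy $o(1)$ after $\exp(H)$ sequences of $D_P$.
3. On that task, the SGD of Section 5 has accuracy $1-o(1)$ after $\tilde O(n^3)\exp(H)$ sequences of $D_P$.

The factor $n^3$ does not depend on $b$, so the exponential rate in $H$ is exact.

## 5 Shortening the Plateau

We train a linear attention model with $n$ parameters $w\in[-1,1]^n$ on the polygon task. Its encoder $h_w(x)\in[-1,1]^K$ averages $(-1)^u\prod_{l:a_l=1}w_l$ over the patches $(a,u)$ of each class. Define the *bias* $\beta$ of $P$ by

$$\beta_y=\mathbb E_{e,m}\,\omega^{Em^{-1}(y)+e},\qquad\beta^2=\frac1q\sum_y|\beta_y|^2.$$

The score of label $y$ is an attention term plus a skip connection from the query:

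$$f_y=\frac1{L-1}\sum_{i<L}\frac{\langle h_w(x_L),h_w(x_i)\rangle}{K}\Big(\mathbf 1[y_i=y]-\frac1q\Big)+\frac{w_j}{4q^2K}\,{\rm Re}\Big[\bar z_L\frac{\mathrm i\beta_y}{\beta}\Big].$$

The model predicts the label with the highest score. Training is online SGD on the loss $-f_{y_L}$, with $w$ clipped to $[-1,1]^n$.

**Theorem 5.1.** Let $L\ge2$ and let $1/\beta$ be polynomially bounded. There is a constant step size, independent of the key, such that from any initialization and after

$$O\Big(\frac{q^4K^2n^3\log^2n}{(\epsilon\Delta\beta)^2}\Big)$$

steps on $D_P$, the accuracy is at least $1-2q\exp\big(-\frac{L-1}{32q^2K^2}\big)-o(1)$.

Sections 5.1–5.3 use the task of Theorem 4.2 with $L\to\infty$. There $\epsilon\Delta=2\pi\tau$.

### 5.1 Warm-up

On $D_{\rm fix}$ we have $\beta=\sin(\pi/q)/(E\sin(\pi/K))\ge2/\pi$. A warm-up of $\tilde O(n^3/\tau^2)$ steps therefore already gives accuracy $1-o(1)$ on $D_{\rm rnd}$.

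### 5.2 Mixed training

Suppose each sequence comes from $D_{\rm fix}$ with probability $\alpha\ge1/{\rm poly}(n)$ and from $D_{\rm rnd}$ otherwise, with its source unmarked. Then $\beta\ge2\alpha/\pi$, so $\tilde O(n^3/(\alpha\tau)^2)$ steps suffice. By Lemmas B.1 and B.2, every efficient procedure needs $\Omega(\min\{1/(L\alpha^2\tau^2),T^*\})$ sequences. The rate $\alpha^{-2}$ is thus optimal.

### 5.3 Extra losses

A *weights loss* supplies the factor values. The key can then be read from (1) using $\tilde O(n/(L\tau^2))$ sequences, so the slowdown disappears.

A *context loss* supplies only the hidden factor. This turns the task into $nE$ datasets with one factor each, so Theorem 4.1 applies with $q$ in place of $K$. Lemmas B.1 and B.2 give the matching lower bound. A slowdown of $(L\gamma^2)^{-(q-1)}$ therefore remains. This agrees with the finding of Fu et al. that the weights loss is much the more effective.

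### 5.4 Beyond polynomial speedups

**Corollary 5.2.** Assume LPN. Take the polygon task with $q=2$, $E=1$, $\epsilon=1/n$, $\Delta=\pi$ and any polynomial $L\to\infty$. Every polynomial-size procedure trained on $D_{\rm rnd}$ has accuracy at most $1/2+o(1)$. SGD on an equal mixture of $D_{\rm fix}$ and $D_{\rm rnd}$ reaches accuracy $1-o(1)$ in $\tilde O(n^5)$ steps.

This does not contradict Theorem 4.1. Here the two polygons differ only by a renaming, and SGD exploits the meaning of the fixed label names.

## 6 Discussion

**Q1: Is the plateau caused by a lack of information?** &nbsp; No. The sum of two patches of the same class in one input is a noisy parity sample of $s$. Exhaustive search therefore finds the key from $O(n)$ sequences. The plateau is a computational cost.

**Q2: Does entropy alone determine the plateau?** &nbsp; It does for random pools, but not in general. The $q$ cyclic shifts have entropy $\log q$ and obey the same lower bound as $D_{\rm rnd}$ (Lemma B.2). The mixture of Section 5.2 has entropy at least $(1-\alpha)\log q!$ and is easy.

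## 7 Conclusion

The worst-case price of random labels is a factor $(L\gamma^2)^{-(qE-1)}$. Improving the weights component reduces this bound on every task. Under LPN, there are tasks on which no polynomial enlargement of the model avoids it.

## 8 Limitation

The law is a worst-case statement. The polygon task is artificial, and natural tasks such as Shapes3D may have much smaller exponents. Tightness uses many datasets that share a key. The constants and the degree of the running time in Theorem 4.1 grow quickly with $K$. The model of Section 5 is built for the task and uses knowledge of $P$, so we prove no convergence result for a standard Transformer. We also do not explain why probe scores can fall below their initial value.

## References

* Abbe, Cornacchia, Lotfi (2023). Provable advantage of curriculum learning on parity targets with mixed inputs. arXiv:2306.16921.
* Abbe, Pereira, Singer (2018). Estimation in the group action channel. arXiv:1801.04366.
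* Applebaum, Cash, Peikert, Sahai (2009). Fast cryptographic primitives and circular-secure encryption based on hard learning problems. CRYPTO.
* Bandeira, Niles-Weed, Rigollet (2020). Optimal rates of estimation for multi-reference alignment. Math. Stat. Learn.
* Bhatia (1997). *Matrix Analysis.* Springer.
* Decatur, Goldreich, Ron (1999). Computational sample complexity. SIAM J. Comput.
* Edelman (1988). Eigenvalues and condition numbers of random matrices. SIAM J. Matrix Anal. Appl.
* Fu, Yang, Wang, Lu, Zheng (2024). Breaking through the learning plateaus of in-context learning in Transformer. ICML; arXiv:2309.06054.
* Hundrieser, Manole, Litskevich, Munk (2025). Local Poisson deconvolution for discrete signals. arXiv:2508.00824.
* Kearns (1998). Efficient noise-tolerant learning from statistical queries. J. ACM.
* Kirsch, Harrison, Sohl-Dickstein, Metz (2022). General-purpose in-context learning by meta-learning Transformers.
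* Kwon, Xu, Yaras, Song, Balzano, Qu (2026). The effect of training task diversity on in-context learning through the lens of low-dimensional subspaces. arXiv:2606.06814.
* Malach, Kamath, Abbe, Srebro (2021). Quantifying the benefit of using differentiable learning over tangent kernels. arXiv:2103.01210.
* O'Donnell (2014). *Analysis of Boolean Functions.* Cambridge.
* Olsson et al. (2022). In-context learning and induction heads.
* Patrini, Rozza, Menon, Nock, Qu (2017). Making deep neural networks robust to label noise: a loss correction approach. CVPR.
* Raz (2016). Fast learning requires good memory: a time-space lower bound for parity learning. FOCS.
* Servedio (2000). Computational sample complexity and attribute-efficient learning. J. Comput. Syst. Sci.
* Wang, Pontil, Ciliberto (2021). The role of global labels in few-shot classification and how to infer them. arXiv:2108.04055.
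* Yi, Wang, Yang, Caramanis, Liu (2016). More supervision, less computation: statistical-computational tradeoffs in weakly supervised learning. NeurIPS.
* Zhai (2018). A high-dimensional CLT in $W_2$ distance with near optimal convergence rate. Probab. Theory Relat. Fields.

## Appendix A. Proof of Theorem 4.1

**Intuition** &nbsp; We first measure a table of bounded width up to renaming. We then align successive measurements using a bounded list of earlier queries. Constants may depend on the width $r$, which will be at most $K^2+|\Gamma|$.

### A.1 Useful lemmas

For a vector $x$ and a multi-index $\kappa$, write $x^\kappa$ for the corresponding monomial.

**Lemma A.1.** Let $x_1,\dots,x_N$ and $x'_1,\dots,x'_N$ lie in a fixed bounded subset of $\mathbb R^r$. Suppose $|\sum_lx_l^\kappa-\sum_l(x'_l)^\kappa|\le\eta$ for $1\le|\kappa|\le N$. Then:

1. the two lists can be matched within distance $C\eta^{1/N}$;
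2. $\prod_l\|x_l-x'_k\|\le C\eta$ for every $k$.

*Proof.* Let $\|\theta\|\le1$. By Newton's identities, the coefficients of $\prod_l(t-\langle\theta,x_l\rangle)$ and $\prod_l(t-\langle\theta,x'_l\rangle)$ differ by at most $C\eta$. Ostrowski's theorem (Bhatia, 1997, Ch. VIII) states that the roots of two such monic polynomials, of degree $N$ and with bounded coefficients, can be matched within $C\eta^{1/N}$.

Fix $(r-1)N!+1$ directions, any $r$ of which are linearly independent. By pigeonhole, $r$ of them share a matching. This proves part 1.

Evaluating at $t=\langle\theta,x'_k\rangle$ gives $|\prod_l\langle\theta,x'_k-x_l\rangle|\le C\eta$. A product of nonzero linear forms is a nonzero polynomial. By compactness and homogeneity, the supremum of the left side over $\theta$ is at least $c\prod_l\|x'_k-x_l\|$. ∎

For a table $A$, put $p_\kappa(A,e)=\sum_vA_{(e,v)}^\kappa$. The *moments* of $A$ are the numbers $\frac1E\sum_e\prod_ip_{\kappa_i}(A,e)$, over all lists of nonzero multi-indices with $\sum_i|\kappa_i|\le K$.

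**Lemma A.2.** If $A,A'\in[-1,1]^{K\times r}$ have moments within $\eta$, then $d(A,A')\le C\eta^{1/K}$. If the rows of $A$ are also $\gamma$-separated, then $d(A,A')\le C\eta/\gamma^{K-1}$.

*Proof.* Consider the $E$ vectors $(p_\kappa(A,e))_{1\le|\kappa|\le q}$. Their power sums of degree at most $E$ are $E$ times moments. So Lemma A.1 matches the factors with error $C\eta^{1/E}$ in these vectors. Applied again within each factor, it matches the rows with error $C\eta^{1/(qE)}$.

Write $d=d(A,A')$. If $d\ge\gamma/2$, then $d(\gamma/2)^{K-1}\le d^K\le C\eta$. Otherwise, take a row of $A'$ at distance $d$ from its partner in an optimal matching. It is at least $\gamma/2$ from the other $K-1$ rows of $A$. The power sums of all $K$ rows up to degree $K$ are also $E$ times moments. Hence Lemma A.1(2) gives $d(\gamma/2)^{K-1}\le C\eta$. ∎

### A.2 Measuring one table

**Lemma A.3.** Let $\delta=\tau/(2|\Gamma|+4)$. Suppose that $A=A_j(\phi)$ has $\gamma$-separated rows, or that $\gamma=\tau$. From $CT^*\log^K(2/\tau)\log(2/\zeta)$ sequences of dataset $j$, one can compute in polynomial time a table $\hat A$ with $d(\hat A,A)\le\delta$, with probability $1-\zeta$.

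*Proof.* It suffices to achieve error $\delta/3$ with probability $2/3$. One then repeats $O(\log(2/\zeta))$ times and returns an estimate within $2\delta/3$ of a majority of the estimates. Set

$$\ell=C_2\sqrt{\log(2/\tau)/L},\qquad T_0=C_1(\ell/\tau)^2(\ell/\gamma)^{2K-2},$$

choosing $C_1$ large and then $C_2$ large. Then $\ell\ge\gamma$, and $T_0=O(T^*\log^K(2/\tau))$. Each run estimates moments from $T_0$ sequences. It then finds a best-fitting table by searching a grid of polynomial size.

*Short contexts ($\ell>1$).* For a given moment, take disjoint blocks of $|\kappa_i|$ examples. In block $i$, evaluate one coordinate of $\phi$ on each example, as prescribed by $\kappa_i$. Multiply these values by $q^{|\kappa_i|}$ and by the indicator that all labels in the block are equal. Given $e$ and $m$, the result has mean $p_{\kappa_i}(A,e)$.

The product over blocks is therefore a bounded unbiased estimate of the moment. By Chebyshev's inequality, all moments are obtained within $C\tau\gamma^{K-1}/\sqrt{C_1}$ with probability $2/3$. Lemma A.2 finishes this case.

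*Long contexts ($\ell\le1$).* In each sequence and for each label, form $K$ disjoint groups of $\lfloor L/(2qK)\rfloor$ examples with that label. Average $\phi$ over each group. For the analysis, extend the sequence if a label is too rare. Given $e$ and $m$, the averages are independent, and each has as its mean the row of its class.

Partition $\mathbb R^r$ by a uniformly shifted grid of side $\ell$. Give each cell an independent uniform code from $100K^2$ equally spaced points of $[0,1]$. Let $c'=1/(400Kr)$. Each of the following has probability at least $0.99$.

* No sequence needs extending, and all averages are within $c'\ell$ of their rows. This follows from the Chernoff and Hoeffding bounds, since $T_0\le C_1\tau^{-2K}$ and $L\ge L\ell^2=C_2^2\log(2/\tau)$.
* No row is within $c'\ell$ of a cell boundary.
* Distinct cells containing rows have distinct codes.
* Every factor is the hidden factor of some sequence.

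Define $\Phi(x)=(\text{code},(x-\text{corner})/\ell)\in[0,1]^{r+1}$ from the cell containing $x$. On the events above, $\Phi$ acts on each average by the affine map of its row's cell. Apply those affine maps unconditionally for the analysis. They give independent unbiased estimates of the rows of $\Phi(A)$, with bounded second moments.

In each monomial of a moment of $\Phi(A)$, substitute the $i$-th group for the $i$-th variable occurrence. Sums over values can be taken over labels, so $m$ is not needed. This estimate is unbiased and has bounded variance. With probability $0.99$, all moments are thus obtained within $C(\tau/\ell)(\gamma/\ell)^{K-1}/\sqrt{C_1}$.

If $A$ is $\gamma$-separated, then $\Phi(A)$ is $\gamma/(100K^2\ell)$-separated. Under either hypothesis, Lemma A.2 recovers $\Phi(A)$, up to renaming, within an arbitrarily small constant times $\tau/\ell$. This identifies the cell of each row among the visited cells. Inverting $\Phi$ gives error at most $\delta/3$. ∎

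### A.3 Keeping the names consistent

Treat each dataset separately. Use fresh sequences for each measurement, and condition on all of the at most $2Q$ measurements succeeding. Waiting for sequences of the required dataset costs a factor $O(n)$.

Maintain a list $F$ of *anchor* queries and a table $B$ of recorded values. Initially $F$ holds the coordinates of $\psi$, if given, and $B$ is a measurement of them. Let $A$ be the true table of $F$, and put

$$V(\rho)=\{g\in\Gamma:\|gA-B\|\le\rho\},\qquad R=2|\Gamma|\delta.$$

These sets only shrink as anchors are added, and initially $V(\delta)\ne\emptyset$.

Given a query with true column $a$, measure it jointly with $F$. This yields $(\hat A,\hat a)$ within $\delta$ of $g_0(A,a)$, for some $g_0\in\Gamma$. Choose $h^*\in\Gamma$ minimizing $\|h^*\hat A-B\|$, and answer $b=h^*\hat a$. Append the query to $F$, and $b$ to $B$, exactly when some $h\in\Gamma$ satisfies

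$$\|h\hat A-B\|\le R+\delta\quad\text{and}\quad\|h\hat a-b\|>R+3\delta.$$

The triangle inequality gives three facts.

1. If $V(\rho)\ne\emptyset$ before an append, then $\|h^*\hat A-B\|\le\rho+\delta$. So $h^*g_0\in V(\rho+2\delta)$ afterwards.
2. At an append, $hg_0$ belongs to $V(R+2\delta)$ before and not after.
3. If there is no append, every $g\in V(R)$ satisfies $\|ga-b\|\le R+4\delta=\tau$. To see this, test $h=gg_0^{-1}$.

After $|\Gamma|$ appends, fact 2 would make $V(R+2\delta)$ empty, while fact 1 would keep $V(R+\delta)$ nonempty. So there are fewer than $|\Gamma|$ appends, and all measured tables have width at most $K^2+|\Gamma|$.

By fact 1, the final $V(R)$ contains some $g$. This single renaming validates the anchor answers by definition, and all other answers by fact 3. ∎

## Appendix B. Proof of the lower bounds

Call $(z_i,y_i)_{i\le L}$ the *visible part* of a polygon sequence. Let $f_P^\pm$ be its density relative to the uniform law when $\sigma_j=\pm1$. Put $\chi_P=\chi^2(f_P^-\,\|\,f_P^+)$.

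### B.1 Removing the patches

**Lemma B.1.** An efficient procedure trained on $T\ge1$ sequences of $D_P$ has accuracy at most $1/q+\epsilon+\sqrt{T\chi_P}+o(1)$. The same holds if hidden factors are disclosed and counted in the visible part.

*Proof.* We build a distinguisher for a stream of pairs $(a,u)$ that are either LPN samples or uniform. It generates the $T$ training sequences as follows, and then one test sequence in the same way with uniform $P$.

Draw $j$ uniformly, and draw the visible part from $f_P^+$. Draw two arrays of factor values from their conditional laws given the visible part, one for $s_j=0$ and one for $s_j=1$. This takes polynomial time, to negligible error, by enumerating the pairs $(e,m)$ and then the values of each example.

For each patch, let $b^0,b^1$ be the bits that the two arrays prescribe. With $\mathbf e_j$ the $j$-th unit vector, turn a fresh pair into the patch

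$$(a',u')=\big(a+(b^0+b^1)\mathbf e_j,\ u+b^0\big).$$

Run the procedure, and accept if its test prediction is correct.

*LPN stream.* Here $a'$ is uniform and $u'=\langle a',s\rangle+b^{s_j}+\xi$. Given the visible parts, the data therefore have exactly their true conditional law. The test sequence has divergence at most $\chi_P$, because randomly permuting labels turns $D_P$ into $D_{\rm rnd}$. By ${\rm KL}\le\chi^2$ and Pinsker's inequality, the acceptance probability is within $\sqrt{(T+1)\chi_P/2}\le\sqrt{T\chi_P}$ of the true accuracy.

*Uniform stream.* The patches are now independent of everything else. Even given $e$ and $m$, each value of $y_L$ has conditional probability at most $(1+\sqrt2\epsilon)/q\le1/q+\epsilon$. This bounds the acceptance probability.

It remains to see that the distinguisher has advantage $o(1)$. For polynomial-size procedures this is the LPN assumption.

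For memory-bounded procedures, the distinguisher uses $n^2/50+O(n)$ bits and $2^{O(\sqrt n)}$ samples. Raz (2016) proved that a one-pass algorithm with fewer than $n^2/25$ bits needs $2^{\Omega(n)}$ noiseless samples $(a,\langle a,s\rangle)$ to recover a uniform $s$ with constant probability.

A constant advantage would contradict this. To find $s_l$, flip $a_l$ at random in each noiseless sample. The stream is unchanged in law if $s_l=0$, and is uniform if $s_l=1$. Next add noise and $\langle a,s'\rangle$ to each last bit, using the modified $a$ and a fresh uniform $s'$ for each run. Then $O(\log n)$ runs of the distinguisher determine $s_l$ with error probability $n^{-2}$. Doing this for every $l$ recovers $s$ with $O(n)$ extra bits. ∎

### B.2 What the cue reveals

Call $P$ *shift-invariant* if it is preserved by $m\mapsto m(\cdot+1)$. The uniform law is an example.

**Lemma B.2.** Let $\lambda=L\epsilon^2\le1$. There is an absolute constant $C_0$ such that:

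1. If $P$ is shift-invariant, then $\chi_P\le C_0\Delta^2\lambda^K$. With the hidden factor disclosed, $\chi_P\le C_0\Delta^2\lambda^q$.
2. For the mixture of Section 5.2, $\chi_P\le C_0\Delta^2(\alpha^2\lambda+\lambda^K)$.
3. For a pool of $M$ independent uniform maps, $\mathbb E\chi_P\le C_0\Delta^2(\lambda/M+\lambda^K)$.

Also, if $P$ is shift-invariant and $\Delta=2\pi/K$, then $\chi_P=0$ for every $L$.

*Proof.* We have $f_P^\pm=\mathbb E_{m,e}F_{m,\,2\pi e/K\pm\Delta/2}$, where

$$F_{m,\theta}=\prod_{i\le L}\Big(1+\epsilon\,{\rm Re}\big[\bar z_i\,\omega^{Em^{-1}(y_i)}\exp(\mathrm i\theta)\big]\Big).$$

Shifting $m$ shifts $\theta$ by $2\pi/q$. So for shift-invariant $P$,

$$f_P^\pm=\mathbb E_m\frac1K\sum_{k=0}^{K-1}F_{m,\,2\pi k/K\pm\Delta/2}.\tag{2}$$

This proves the last claim.

Under the uniform law, the cues consist of $2L$ independent signs. Let $F^{(t)}_{m,\theta}$ and $W_{P,t}$ be the degree-$t$ parts of $F_{m,\theta}$ and $f_P^--f_P^+$ in these signs. For fixed labels,

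$$\mathbb E_z\,F^{(t)}_{m,\theta}F^{(t)}_{m,\theta'}=\binom Lt\epsilon^{2t}\cos^t(\theta-\theta').$$

We have $W_{P,0}=0$. Since $1-\cos^t\Delta\le t\Delta^2/2$, convexity gives, for every $P$ and $t\ge1$,

$$\mathbb E\,W_{P,t}^2\le\Delta^2\lambda^t/(t-1)!.\tag{3}$$

Next we control the denominator of $\chi_P$. For $u^2\le1/8$ we have $\frac12[(1+u)^{-2}+(1-u)^{-2}]\le1+4u^2$. With Jensen's inequality, this gives $\mathbb E_z(f_P^+)^{-2}\le(1+4\epsilon^2)^L\le\exp(4)$.

Bonami's inequality (O'Donnell, 2014, Ch. 9) states that a degree-$t$ polynomial $W$ in independent signs satisfies $\|W\|_4\le3^{t/2}\|W\|_2$. Combining it with two uses of Cauchy–Schwarz,

$$\mathbb E_z\frac{(f_P^--f_P^+)^2}{f_P^+}\le\exp(2)\Big(\sum_{t\ge1}3^{t/2}\sqrt{\mathbb E_zW_{P,t}^2}\Big)^2\le\exp(2)\sum_{t\ge1}6^t\,\mathbb E_zW_{P,t}^2.$$

Average over the labels. By (3), the terms with $t\ge k$ contribute at most $C_0\Delta^2\lambda^k$, where $C_0=6\exp(8)$.

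The function $F^{(t)}_{m,\theta}$ is a trigonometric polynomial of degree at most $t$ in $\theta$. So (2) gives $W_{P,t}=0$ for $t<K$. If $e$ is disclosed, the same argument for each $e$ averages over $q$ angles and gives vanishing for $t<q$. This proves part 1.

Finally, $W_{P,t}$ is linear in $P$. For $t<K$, in part 2 it equals $\alpha$ times its value at the identity map. In part 3 it is an average of $M$ independent centered terms. So (3) improves by the factors $\alpha^2$ and $1/M$ respectively. ∎

### B.3 Proofs of Theorem 4.2 and the corollaries

Take $c\le1/(8KE)$, so that $\epsilon\le1/(4E)$ and $\lambda\le1$. By (1), the representation $({\rm Re}\,z,{\rm Im}\,z)$ has separation at least $\sqrt2\epsilon\sin(\pi/K)\ge\gamma$. This is part 1.

Since $\Delta\le\pi/K$, every vertex of one polygon is at least $\sqrt2\epsilon\sin(\Delta/2)\ge2\sqrt2\tau$ from every vertex of the other. So two queries determine $s_j$ under any renaming. The learner outputs the model of Section 5 with $w=\sigma$ and no skip term. Appendix C.3 gives its accuracy, which is part 2.

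Lemma B.2(1) gives $\chi_P\le C(\tau/\gamma)^2(L\gamma^2)^K=C/T^*$. Lemma B.1 then gives part 3. ∎

*Corollary 4.3.* Feed the output representation to Theorem 4.1, with $n^2\gamma$ in place of $\gamma$, and run the learner above. This uses $\tilde O(n^2)T^*/n^4=o(T^*)$ further sequences. If the representation has the stated separation, the key is recovered with probability $1-o(1)$, and the accuracy is then $1-o(1)$. With a wrong key, the decoded patches are independent uniform signs, and the accuracy is $1/q$. A success probability bounded away from zero would therefore contradict part 3. ∎

*Corollary 5.2.* Here $\Delta=2\pi/K$, so $\chi_P=0$ on $D_{\rm rnd}$ and Lemma B.1 applies. The mixture has $\beta=1/2$, so Theorem 5.1 applies. ∎

## Appendix C. Proof of Theorem 5.1

### C.1 The expected gradient

Let $Z(w)=\prod_l(1+\sigma_lw_l)/2$. A patch encoding the bit $b$ contributes to $h_w$ a term with mean $\frac34(-1)^bZ(w)$.

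Condition on $j,e,m$. The factors are independent, so the vector $\mathbb E[h_w(x_i)(\mathbf 1[y_i=y]-1/q)]$ vanishes outside factor $e$. Its $(e,v)$ entry is $-\frac{3Z}{2q}(\mathbf 1[m(v)=y]-1/q)$. Given also the factor values of the query, the attention term of $f_y$ therefore has mean

$$\frac{9Z(w)^2}{4qK}\Big(\mathbf 1[y=y_L]-\frac1q\Big).\tag{4}$$

By (1), $\mathbb E[z_L\mid j,y_L=y]=\epsilon\exp(\mathrm i\sigma_j\Delta/2)\beta_y$. Given $j$, the skip term of $f_{y_L}$ thus has mean $\sigma_jw_j\epsilon\beta\sin(\Delta/2)/(4q^2K)$.

On the cube, $Z^2$ is nondecreasing in every $\sigma_lw_l$. Hence $X=\sigma_l\,\partial f_{y_L}/\partial w_l$ satisfies, at every $w$,

$$\mathbb EX\ge\mu:=\frac{\epsilon\beta\sin(\Delta/2)}{4q^2Kn}.$$

Since $|\beta_y|\le\sqrt q\,\beta$, the skip term and its derivative are at most $1/(4qK)$ in absolute value. The derivative of the attention term is at most 2 in absolute value. So $|X|\le3$.

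### C.2 Convergence

Let $\nu=n\log^2n$, and take the step size $\eta=\mu/(9\nu)$. One step changes $u=1-\sigma_lw_l\in[0,2]$ to $u'\le\max(0,u-\eta X)$. By Hoeffding's lemma,

$$\mathbb E[\exp(\nu u')\mid w]\le1+\exp(\nu u)\exp(-\mu^2/18).$$

After at least $36\nu/\mu^2$ steps we get $\mathbb E\exp(\nu u)\le1+36/\mu^2$, which is polynomial in $n$. By Markov's inequality and a union bound, all coordinates have $u\le1/(10n)$ with probability $1-o(1)$. Then $Z(w)\ge0.95$. Since $\sin(\Delta/2)\ge\Delta/\pi$, the number of steps is as stated.

### C.3 Performance analysis

Let $Z(w)\ge0.95$. Formula (4) holds for every map $m$, and it favors the correct label by more than $2/(qK)$. Each score deviates from (4) for three reasons.

* The skip term contributes at most $1/(4qK)$.
* With probability $1-o(1)$, $h_w(x_L)$ is within $1/(4qK)$ of its conditional mean, because it averages $\lceil\sqrt n\rceil$ patches and $q=O(\log n)$. This moves the mean score by at most $1/(4qK)$.
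* Given $j,e,m$ and the query, the attention term averages $L-1$ independent terms in $[-1,1]$. It deviates by more than $1/(4qK)$ with probability at most $2\exp(-(L-1)/(32q^2K^2))$.

For two labels these deviations total at most $3/(2qK)$, which is less than the margin. A union bound over labels finishes the proof. ∎

## Appendix D. Proof of Theorem 4.4

We have $q\to\infty$, $q=O(\log n)$ and $q!\le qn^{3b}$. The maps are distinct with probability at least $1-M^2/q!=1-o(1)$, and then $H=\log M$.

Let $\Pi$ be the matrix with entries $\Pi_{y,v}=P(m(v)=y)$, and let $\varsigma$ be its least singular value. We claim that $\varsigma\ge q^{-2}M^{-1/2}$ with probability $1-o(1)$.

The matrix $\Pi$ fixes the all-ones vector. On the orthogonal complement, it is an average of $M$ independent centered orthogonal matrices. By Schur orthogonality, their entries are uncorrelated with variance $1/(q-1)$.

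Zhai (2018) proved that the normalized sum of $M$ i.i.d. centered vectors in $\mathbb R^N$, of Euclidean norm at most $B$, is within $W_2$-distance $5B\sqrt N(1+\log M)/\sqrt M$ of the Gaussian with the same covariance. Here $N=(q-1)^2$, $B=\sqrt{q-1}$ and $M\ge q^8$, so this distance is $o(q^{-2})$.

A standard Gaussian $k\times k$ matrix has least singular value below $t/\sqrt k$ with probability $O(t)$ (Edelman, 1988). So our Gaussian limit has least singular value at least $2q^{-2}$ with probability $1-O(1/q)$. The least singular value is 1-Lipschitz in the Frobenius norm, and the claim follows.

*Part 1.* For a single example, the vector $(\mathbb E_j[\phi(x)\mid y])_y$ equals $\Pi A_j(\phi)$. Estimate each entry within $\tau\varsigma/\sqrt q$ and invert $\Pi$, as in loss correction for noisy labels (Patrini et al., 2017). Using one example per sequence, this takes $\tilde O(nq^2/(\tau\varsigma)^2)=\tilde O(nM/\tau^2)$ sequences per query.

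*Part 2.* Here $\lambda=1/q$ and $\lambda^q\le1/q!\le1/M$. Lemma B.2(3) gives $\mathbb E[M\chi_P]=O(q^{-2})$. So $M\chi_P\le1/q$ with probability $1-o(1)$. Apply Lemma B.1 with $T=M$.

*Part 3.* The vector $(\beta_y)_y$ equals $\Pi(\omega^v)_v$, so $\beta\ge\varsigma$. Theorem 5.1 then needs $\tilde O(n^3M)$ steps. Its error term $2q\exp(-(q^5-1)/(32q^4))$ tends to zero. ∎
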